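# Strong Synaptic Depression Retrieves Sparse Memories from Cues below the Cross-talk Noise at Small Loading Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse that has just been used is temporarily weakened. Simulations disagree on whether this short-term depression helps an associative memory to correct errors. We answer the question rigorously in an asymptotic regime of the binary synchronous model of Matsumoto, Ide, Watanabe and Okada. The patterns have a fixed firing rate $f\le 0.1$, and the loading rate $\alpha$ is extensive but small. Each spike resets the synaptic resources to $1/\tau$, the threshold is $0.51/\tau$, and the recovery time is $\tau=\alpha^{-a}$ with $3/4<a<1$.

For a random cue of overlap $\alpha^\kappa$, we prove that the critical exponent is $\kappa_C=(8+a)/12$. If $0<\kappa<\kappa_C$ and $\kappa\ne1/2,2/3$, the pattern is retrieved within eight steps and kept forever, up to a small fraction of errors. If $\kappa>\kappa_C$, almost all neurons fall silent. A successful cue can therefore be polynomially weaker than the cross-talk noise, which has order $\alpha^{1/2}$.

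With fixed synapses and such a cue, every threshold control that keeps the firing rate between $\alpha^{3/4}$ and $0.9$ needs polynomially many steps. A constant nonnegative threshold outside a narrow window never retrieves the pattern. Thus strong depression does more than control the activity.

## 1 Introduction

A cortical synapse does not transmit all spikes with the same strength. Each release uses resources that take time to recover, so the first spike after a pause is stronger than those which follow (Abbott et al., 1997; Tsodyks and Markram, 1997). The effect of this short-term depression on recall has been studied in associative memory models, where basins of attraction measure the ability to correct errors.

The conclusions have differed. Bibitchkov et al. (2002) reported that depression shrinks the basins at large loading rates. Matsumoto et al. (2005) rescaled the threshold so as to leave the steady states unchanged, and found in simulations that the basins grow with the depression. They explained this as an activity control, in which weakening synapses act like a rising threshold (Okada, 1996). Murata et al. (2014) saw little change of the basins at finite temperature and small loading rates, but observed that spurious states rotate in a plane. Del Gaudio et al. (2025) and Hara and Kabashima (2026) found by dynamical mean-field theory that a different, Hebbian form of short-term plasticity improves retrieval.

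The classical rigorous results concern fixed synapses. McEliece et al. (1987) showed that the number of patterns correctable in one step is proportional to the square of the initial overlap. Komlós and Paturi (1988) proved retrieval from a fixed fraction of errors at a small extensive loading rate. The square law has a simple origin. A cue of overlap $m_0$ produces a signal of order $m_0$ and a cross-talk noise of order $\sqrt\alpha$, and a change of gain multiplies both equally.

We show that depression can overcome this noise in a bounded number of steps. We follow the parameter family of Matsumoto et al., with $f\le0.1$, to long recovery times $\tau=\alpha^{-a}$, $3/4<a<1$. For random cues and small $\alpha$, the critical overlap on the scale of powers of $\alpha$ is

$$m_C=\alpha^{2/3}\,\tau^{-1/12}.$$

Stronger cues are corrected in eight steps, apart from two exponents which we leave open. Weaker cues lead to silence (Theorem 1). As $a\to1$, the loading rate tolerated at overlap $m_0$ approaches $m_0^{4/3}$ instead of $m_0^2$. Fixed synapses whose firing rate is kept between $\alpha^{3/4}$ and $0.9$ cannot do this in any bounded number of steps (Theorem 2).

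The mechanism is the following. Under strong depression the potential is produced almost entirely by neurons firing for the first time. It therefore records the *change* of the network state, in which the signal can be relatively much larger than in the state itself. First spikes then sweep through the population. Because sparse patterns are skewed, the last neurons to be reached belong to the target, and their first spikes ignite it.

Section 2 defines the model, and Section 3 gives its mean-field equations. Section 4 controls the dynamics at long times. Section 5 determines the critical overlap. Section 6 treats fixed synapses, and Section 7 discusses the results. The appendix proves the lemmas of Section 3.

## 2 Model

There are $N$ neurons $s_i(t)\in\{0,1\}$ and $p=\lfloor\alpha N\rfloor$ patterns. The elements $\xi_i^\mu\in\{0,1\}$ are independent with mean $f$. Throughout, $0<f\le0.1$ is fixed and $v=f(1-f)$. The dynamics is

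$$\tilde J_{ij}=\frac1{Nv}\sum_{\mu=1}^p(\xi_i^\mu-f)(\xi_j^\mu-f),\qquad h_i(t)=\sum_{j\ne i}\tilde J_{ij}x_j(t)s_j(t),\tag{1}$$

$$s_i(t+1)=\Theta\big(h_i(t)-\hat\theta\big),\qquad x_j(t+1)=x_j(t)+\frac{1-x_j(t)}\tau-U_{SE}\,x_j(t)s_j(t).\tag{2}$$

Here $\Theta$ is the indicator of $[0,\infty)$, and $x_j(0)=1$. We set

$$U_{SE}=1-\frac1\tau,\qquad\hat\theta=\frac{\theta}{1+\tau U_{SE}}=\frac\theta\tau,\qquad\theta=0.51.\tag{3}$$

The parameters in Figure 6(b) of Matsumoto et al. (2005) obey (3), with $f=0.1$ and $\tau=1.2,\,1.5,\,2$. As those authors noted, the steady states are then those of fixed synapses with threshold $\theta$, for every $\tau$. We take $\tau=\alpha^{-a}$ with $0<a<1$.

Under (3), a spike resets $x_j$ to $1/\tau$. The first spike of a neuron has weight $1$. A later spike, emitted $A$ steps after the preceding one, has weight

$$1-(1-1/\tau)^A=\frac A\tau\big(1+O(A/\tau)\big).\tag{4}$$

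This is at most $\min(A/\tau,1)$. We call $A$ the *age* of the spike.

The target is $\xi=\xi^1$. Neurons with $\xi_i=1$ are *on-neurons*, and the others are *off-neurons*. The overlap is $m(t)=(Nv)^{-1}\sum_i(\xi_i-f)s_i(t)$. Given the patterns, the elements of the cue are independent, with

$$\mathrm{Prob}[s_i(0)=1]=f+m_0(\xi_i-f),\qquad m_0=\alpha^\kappa,\quad\kappa>0.\tag{5}$$

The cue thus has firing rate $f$ and overlap $m_0$ as $N\to\infty$.

All estimates below hold *with high probability*. This means that, for each sufficiently small fixed $\alpha$, their probability tends to one as $N\to\infty$. Constants may depend on $f,a,\kappa$. Terms $o_N(1)$, which vanish as $N\to\infty$, are usually omitted. We put $L=\log(1/\alpha)$ and use the following notation.

- $\tilde O(y)$ is a quantity of norm at most $CL^Cy$.
- $y'\ll y$, or $y'=o_*(y)$, means $|y'|\le\alpha^\epsilon y$ for some fixed $\epsilon>0$.
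- $y'\asymp y$ means that $y'/y$ lies between positive constants.
- $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\phi_0=\phi(0)$.

## 3 Mean-field Equations

We attach to neuron $i$ the row $\eta_i=\big((\xi_i^\mu-f)/\sqrt v\big)_{\mu\le p}\in\mathbb R^p$. The symbols $\mathbb E$ and $\mathbb P$ refer to a further independent row $\eta$, with everything else held fixed. Let $u$ be the first coordinate vector and $\zeta=\langle\eta,u\rangle$. The third and fourth cumulants of $\zeta$ are

$$k_3=(1-2f)/\sqrt v>0,\qquad k_4=1/v-6>0.$$

The potential can be written as

$$h_i(t)=\langle\eta_i,M(t)\rangle-\frac{|\eta_i|^2}Nx_i(t)s_i(t),\qquad M(t)=\frac1N\sum_jx_j(t)s_j(t)\eta_j.\tag{6}$$

The subtracted self-coupling lies in $[0,\alpha/f]$.

A unit vector is called *spread* if its largest coordinate is $o_N(1)$ in absolute value. The law of large numbers and Hoeffding's inequality give

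$$M(0)=\sqrt v\,m_0u+\sqrt{\alpha f}\,e,\qquad\frac1N\sum_i\xi_i\eta_i=\sqrt v\,u+O(\sqrt\alpha),\tag{7}$$

where $e\perp u$ is spread.

The first two lemmas are uniform. They therefore apply to vectors and sets that depend on the patterns. Put $\psi(\beta)=\alpha+\beta\log(3/\beta)$.

**Lemma 1.** *Simultaneously for all unit vectors $q$, all sets $S$ of $\beta N$ neurons and all $|y_i|\le1$,*

$$\frac1N\sum_{i\in S}\langle\eta_i,q\rangle^2\le C\psi(\beta),\qquad\Big|\frac1N\sum_{i\in S}y_i\eta_i\Big|\le C\psi(\beta).$$

*For every $h>0$, the fraction of neurons with $|\langle\eta_i,q\rangle|\ge h$ is at most $C\alpha/h^2+3\exp(-h^2/C)$.*

**Lemma 2.** *Fix $j$. Simultaneously for all intersections $D$ of $j$ half-spaces, the empirical means of $1_D(\eta_i)$ and $\eta_i1_D(\eta_i)$ differ from their expectations by $\tilde O\big(\sqrt{\alpha\mathbb P(D)}+\alpha\big)$.*

**Lemma 3.** *As $N\to\infty$, the projections of $\eta$ on finitely many orthonormal spread vectors become independent standard Gaussians. They also become independent of any fixed number of projections on unit vectors orthogonal to those spread vectors, uniformly in these unit vectors.*

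We use Lemma 3 whenever we compute an expectation.

A row is *typical* if $|\langle\eta,q\rangle|\le L|q|$ for each of the boundedly many vectors $q$, including error vectors, that occur in an argument. The atypical rows have probability smaller than any power of $\alpha$. By Lemma 1, at most $\alpha N$ neurons are atypical. Up to negligible terms we have $\mathbb E[\eta;D]=\tilde O(\mathbb P(D))$. Also, if the normal of a half-space has a Gaussian component of order one, changing the normal or the threshold by $y$ changes the half-space on a set of probability $\tilde O(y)$.

**First spikes.** A neuron outside the cue has not fired by time $t$ exactly when its row lies in

$$R_t=\{\eta:\langle\eta,M(t')\rangle<\hat\theta\ \text{ for }0\le t'<t\}.$$

It fires first at time $t$ when its row lies in $D_t=R_{t-1}\setminus R_t$. Let $\mathbb E^\circ$ and $\mathbb P^\circ$ include the weight $1-f-\sqrt v\,m_0\zeta$, which is the probability of being outside the cue.

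**Lemma 4.** *Fix $t\ge1$. The fraction of neurons that have not fired by time $t$ is $\mathbb P^\circ(R_t)+o_N(1)$. If $\mathbb P^\circ(R_{t-1})\ge\alpha$, then*

$$M(t)=\mathbb E^\circ[\eta;D_t]+Z_t+O(1/\tau),\qquad|Z_t|^2=\alpha\,\mathbb P^\circ(D_t)+o_N(1).\tag{8}$$

*The coordinates of $Z_t$ are uniformly $o_N(1)$. Its projection on any unit vector determined by the spike trains and rows of the neurons that fired before time $t$ is also $o_N(1)$.*

No reaction term appears in (8), because a neuron that has never fired has never influenced the network.

**Repeated spikes.** Once almost every neuron has fired, a second set of equations applies. Let $X$ be the projection of $\eta$ on one or two orthonormal spread vectors orthogonal to $u$. A *reduced neuron* is a pair $(\xi,X)$, with $\xi$ Bernoulli of mean $f$ and $X$ an independent standard Gaussian. Its output $Y(t)$ is the age of its spike if it fires at time $t$, and is zero otherwise. The reduced dynamics is

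$$m_t=\mathbb E[Y(t)\mid\xi=1]-\mathbb E[Y(t)\mid\xi=0],\qquad r_t=\mathbb E[XY(t)],\tag{9}$$

$$s(t+1)=\Theta\big((\xi-f)m_t+r_t\cdot X-\theta\big).\tag{10}$$

We regard $r_t$ also as a vector in the span of the spread vectors.

**Lemma 5.** *Prescribe reduced spikes at times $2,\dots,t_0$ by half-spaces in $(\xi,X)$, so that almost every reduced neuron fires at some time in $[2,t_0-1]$. Continue them by (9)–(10), and assume that ties in (10) have probability zero. Suppose that the actual spikes at times $2,\dots,t_0$ agree with the prescribed ones outside a fraction of neurons that vanishes as $\alpha\to0$. Suppose also that only a fraction $o_*(1/\tau)$ has not fired by time $t_0-1$.*

*Then the agreement persists at each fixed $t\ge t_0$, and $\tau M(t)-\sqrt v\,m_tu-r_t\to0$ as $\alpha\to0$.*

## 4 Stability of the Final State

A neuron that has long been silent can emit a spike about $\tau$ times stronger than a steady one. We show that such spikes do not destroy the final state. The argument bounds sets of wrong neurons uniformly, in the manner of Komlós and Paturi (1988).

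Let $(\xi^*,m^*)$ be either $(\xi,1)$ or $(0,0)$. Put $\rho(t)=|\tau M(t)-\sqrt v\,m^*u|$, and let $\beta(t)$ be the fraction of neurons with $s_i(t)\ne\xi_i^*$.

**Lemma 6.**

*(a) Suppose that $\rho(t_1)\le1/L$ and that at most $\alpha N$ neurons with $\xi_i^*=1$ are silent at time $t_1$. Then $\beta(t)\le\alpha$ for all $t>t_1$.*

*(b) Suppose that Lemma 5 applies and that $t(|m_t-m^*|+|r_t|)\to0$ as $t\to\infty$. Then $\beta(t)\le\alpha$ for all $t\ge L+1$. Moreover, $\beta(t)\le10^{-5}v$ for all $t\ge T$, where $T$ does not depend on $\alpha$.*

*Proof.* The ideal rescaled potential $m^*(\xi_i-f)$ lies on the correct side of $\theta$, at distance at least $0.39$. The rescaled self-coupling is $O(\tau\alpha)\ll1$. Lemma 1 therefore gives

$$\beta(t+1)\le C\alpha\rho(t)^2+3\exp\big(-1/(C\rho(t)^2)\big).\tag{11}$$

In particular, $\rho(t)\le1/L$ implies $\beta(t+1)\le\alpha$.

We have $\tau x_i(t+1)s_i(t+1)=\xi_i^*$ unless neuron $i$ is wrong at time $t+1$ or wrongly silent at time $t$. If each of these sets has at most $\alpha N$ neurons, then (7) and Lemma 1 give

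$$\rho(t+1)\le C\sqrt\alpha+C\tau\psi(2\alpha)\le1/L.$$

Induction proves (a).

In case (b), first spikes contribute $o_*(1)$ to $\tau M(t+1)$. The other spikes have rescaled weight at most $t+1$. Hence

$$\rho(t+1)\le o_*(1)+C(t+1)\,\psi\big(\beta(t)+\beta(t+1)\big).\tag{12}$$

Choose a large constant $T$. We claim that $\rho(t)\le\max(1/t,1/L)$ for all $t\ge T-1$. Lemma 5 gives this at $T-1$ and $T$. Suppose that it holds at $t-1$ and $t$. If $t-1<L$, then (11) and (12) give

$$\rho(t+1)\le o_*(1)+Ct\exp(-t^2/C)\le1/(t+1).$$

If $t-1\ge L$, the estimate used for (a) applies. This proves the claim, and (11) gives (b). ∎

For the reduced dynamics we define the margin

$$Q_t=\min\{\theta+fm_t,\ (1-f)m_t-\theta\}\,/\,|r_t|,$$

with $Q_t=\infty$ if the numerator is positive and $r_t=0$. A reduced neuron of either class is wrong at time $t+1$ with probability at most $\Phi(-Q_t)$.

**Lemma 7.** *Suppose that the initial conditions of Lemma 5 hold with $t_0\in\{6,7\}$ and that $Q_{t_0}\ge4$. Suppose also that a reduced on-neuron is silent at $t_0$ with probability at most $\Phi(-4)$. Then $m(t)\ge0.9999$ for all $t\ge8$, and $s(t)$ differs from $\xi$ in at most $\alpha N$ places for all $t\ge L+1$.*

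*Proof.* Set $Q_{t_0-1}=4$ and $y_t=\max(4,t-4)$. Suppose that $Q_{t-1},Q_t\ge y_t$. In each class, $Y(t+1)\ne\xi$ with probability at most $2\Phi(-y_t)$, and $|Y(t+1)-\xi|\le t$. Therefore

$$|m_{t+1}-1|\le4t\,\Phi(-y_t)<0.002,\qquad|r_{t+1}|\le2t\,\phi(y_t)<0.003.$$

It follows that $Q_{t+1}\ge0.19/(t\phi(y_t))\ge t$, so the induction continues and ties have probability zero. Lemma 6(b) now applies and covers the times $t\ge T$. For $8\le t<T$, Lemma 5 shows that the limiting overlap is at least $1-2\Phi(-4)>0.9999$. ∎

## 5 Basins of Attraction

**Theorem 1.** *Consider the model (1)–(5) with $0<f\le0.1$, $\tau=\alpha^{-a}$ and $m_0=\alpha^\kappa$. Let $a\in(0,1/2)\cup(3/4,1)$, and put*

$$\kappa_C=\begin{cases}a,&0<a<1/2,\\(8+a)/12,&3/4<a<1.\end{cases}$$

*For every sufficiently small $\alpha$, depending on $f,a,\kappa$, the following holds with probability tending to one as $N\to\infty$.*

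*(i) If $0<\kappa<\kappa_C$ and $\kappa\notin\{1/2,2/3\}$, then $m(t)\ge0.9999$ for all $t\ge8$. Moreover, $s(t)$ differs from $\xi$ in at most $\alpha N$ places for all $t\ge L+1$.*

*(ii) If $\kappa>\kappa_C$, then at most $\alpha N$ neurons fire at each time $t\ge L+1$.*

The branch $\kappa_C=a$ is the effect described by Matsumoto et al., in which the cue has only to exceed a lowered threshold. The second branch lies below the cross-talk noise. We prove the theorem in order of decreasing cue strength.

### Cues above the noise

Let $\kappa<\min(a,1/2)$. Then $M(0)=\sqrt v\,m_0(u+o_*(1))$ and $\hat\theta\ll m_0$, so $s_i(1)=\xi_i$ for typical neurons. Lemma 4 gives $M(1)=(1-f)\sqrt v\,u+o_*(1)$, so the same holds at time 2. Thus $\rho(2)\le C\sqrt\alpha+C\tau\psi(2\alpha)\ll1$, and Lemma 6(a) gives (i).

If $a<1/2$ and $\kappa>a$, then $\tau|M(0)|\ll1$. Lemma 6(a) with $\xi^*=0$ gives (ii).

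From now on $3/4<a<1$ and $\kappa>1/2$.

### The first two steps

Put $G=\langle\eta,e\rangle$. In units of the initial noise, the signal and the threshold are

$$c=\frac{\sqrt v\,m_0}{\sqrt{\alpha f}}\asymp\alpha^{\kappa-1/2},\qquad z=\frac{\hat\theta}{\sqrt{\alpha f}}\asymp\alpha^{a-1/2}.$$

Note that $\sqrt\alpha\ll z\ll\alpha^{1/4}$. Since $D_1=\{G+c\zeta\ge z\}$,

$$\mathbb E^\circ[\eta;D_1]=(1-f)\big\{\mathbb E[\phi(c\zeta-z)]\,e+\mathbb E[\zeta\Phi(c\zeta-z)]\,u\big\}+O(m_0),$$

with the error in the span of $e$ and $u$. By Taylor expansion, the two expectations in braces are

$$\phi(z)\big(1-\tfrac12c^2+O(c^4+zc^3+z^2c^2)\big),\qquad\phi(z)\big(c-\tfrac16(k_4+3)c^3+O(c^4+zc^2)\big).$$

Lemma 4 now gives

$$M(1)=\lambda_1\{e+(c-\Delta)u+\delta w_1\}+O(1/\tau),\qquad\Delta=\tfrac16k_4c^3+O(c^4+zc^2+m_0).\tag{13}$$

Here $\lambda_1\asymp1$, $\delta\asymp\sqrt\alpha$, and $w_1\perp e,u$ is spread. The direction of $M$ has moved by $\delta w_1-\Delta u$. The next step extracts this movement.

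Let $W_1=\langle\eta,w_1\rangle$. Up to a set of probability $\tilde O(1/\tau)$, the set $D_2$ is the thin layer

$$\Delta\zeta-\delta W_1\le G+c\zeta<z.$$

Its width is $\ell=(z+\delta W_1-\Delta\zeta)_+$. Put $\omega=z+|\Delta|$. Given typical values of $\zeta$ and $W_1$, the density of $G+c\zeta$ on the layer is $\phi_0(1+\tilde O((\omega+c)^2))$. For the $e$ component we write $G=(G+c\zeta)-c\zeta$ and use $\mathbb E[\zeta\ell]=O(|\Delta|)$. We obtain

$$\begin{aligned}M(2)={}&(1-f)\phi_0\big\{\mathbb E[W_1\ell]\,w_1+\mathbb E[\zeta\ell]\,u\big\}+Z_2+\tilde O(\omega^2+c|\Delta|)\,e\\&+\tilde O\big(\omega(\omega+c)^2+\omega m_0+1/\tau\big).\end{aligned}\tag{14}$$

Here $|Z_2|=O(\sqrt{\alpha\omega})\ll\delta$. Gaussian integration by parts gives $\mathbb E[W_1\ell]=\delta\,\mathbb P(\ell>0)$.

### The case $1/2<\kappa<2/3$

In this case $\Delta\asymp c^3\gg\delta$ and $\omega\ll c$. The mean width is at most $z+\delta$ for on-neurons and at least $z+\Delta\sqrt{f/(1-f)}$ for off-neurons. Hence $-\mathbb E[\zeta\ell]\asymp\Delta$, and every other term of (14) is $o_*(\Delta)$. Thus

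$$M(2)=\lambda_2(-u+o_*(1)),\qquad\lambda_2\asymp\Delta\gg1/\tau.$$

At time 3, a typical neuron fires exactly when it is an off-neuron.

For $t=3,4,5$, Lemma 4 gives $M(t)=(1-f)(\sqrt v\,mu+re)+o_*(1)$. The pair $(m,r)$ is computed as in (9), with $X=G$ and with $Y$ replaced by the indicator of a first spike. The next spikes occur where $(\xi-f)m+rG>0$. Put $F=(1-f)/f\ge9$ and

$$g_1=\sqrt{\pi/2},\qquad g_2=\frac{\Phi(-g_1)}{\phi(g_1)}=0.577\ldots,\qquad g_3=\frac{1/2-\Phi(-g_1)}{\phi_0-\phi(g_1)}=1.819\ldots$$

For typical rows we find the following table, with boundaries accurate to $o_*(1)$.

| $t$ | on-neurons firing | off-neurons firing | first spikes | $(m,r)$ |
|---|---|---|---|---|
| 2 | $G>0$ | $G>0$ | thin layer | |
| 3 | none | all | off, $G<0$ | $(-\frac12,\ -(1-f)\phi_0)$ |
| 4 | $G<-g_1$ | $G<g_1/F$ | on, $G<-g_1$ | $(\Phi(-g_1),\ -f\phi(g_1))$ |
| 5 | $G<Fg_2$ | $G<-g_2$ | on, $-g_1<G<0$ | $(\frac12-\Phi(-g_1),\ -f(\phi_0-\phi(g_1)))$ |
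| 6 | $G<Fg_3$ | $G<-g_3$ | none | |

Every typical off-neuron fires at time 3. Every typical on-neuron fires at time 2 if $G\ge1$, and at time 5 if $G\le1$. Together with Lemma 2, this verifies the initial conditions of Lemma 5 with $t_0=6$.

At time 6 all spikes have age 1, except those of on-neurons with $G>Fg_2>5$, which have age 4. Therefore

$$m_6\ge1-\Phi(-16)-\Phi(-g_3)>0.96,\qquad|r_6|\le\phi(g_3)+3\phi(5)<0.08.$$

Hence $Q_6>4$, and Lemma 7 gives (i).

### The case $\kappa>2/3$: a sweep of first spikes

Put

$$b=\frac{k_4c^3}{6\delta}\asymp\alpha^{3\kappa-2},\qquad B=\max(b,\tau^{-1/4}).$$

Then $\kappa<\kappa_C$ means $b^4\gg1/\tau$, and $\kappa>\kappa_C$ means $b^4\ll1/\tau$. In both cases

$$z\ll B\ll1,\qquad1/\tau\ll\sqrt\alpha\ll B^2,\qquad c\ll B,\qquad zc^2/\delta\ll B.$$

For the last two relations, use $z\ll c\ll b$ if $\kappa<3/4$, and $c=O(\alpha^{1/4})$ otherwise.

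It follows that $\Delta=\delta(b+o_*(B))$, so $|\Delta|\ll\delta\ll z$. For typical rows $\ell=z+\delta W_1-\Delta\zeta$. Thus $\mathbb E[W_1\ell]=\delta$ and $\mathbb E[\zeta\ell]=-\Delta$, up to negligible terms. Let $w\perp e,u$ be the spread direction of $(1-f)\phi_0\delta w_1+Z_2$. Equations (13) and (14) become

$$M(1)=\lambda_1\{e+o_*(B)\},\qquad M(2)=\lambda_2\{w+o_*(1)\,e-bu+o_*(B)\},\qquad\lambda_2\asymp\sqrt\alpha.\tag{15}$$

Let $\Pi$ be the plane spanned by $M(1)$ and $M(2)$. It has a basis $e+d_1,\ w+d_2$, where $d_1,d_2\perp e,w$ and

$$d_1=o_*(B),\qquad d_2=-bu+o_*(B).$$

Put $X=(G,\langle\eta,w\rangle)$, $V=(\langle\eta,d_1\rangle,\langle\eta,d_2\rangle)$ and $\chi=X+V$. A vector of $\Pi$ with coordinates $n\in\mathbb R^2$ in this basis produces the potential $n\cdot\chi$. Angles will refer to these coordinates.

**Lemma 8.** *Uniformly over Borel sets $S\subset\mathbb R^2$,*

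$$\mathbb E^\circ[\eta;\chi\in S]=\pi_S+\tfrac12(1-f)k_3b^2\,\mathbb E[X_2^2-1;X\in S]\,u+o_*(B^2),$$

*where $\pi_S\in\Pi$ has coordinates $(1-f)\mathbb E[X;X\in S]+O(B^2)$.*

*Proof.* Let $H(y)=\mathbb P(X+y\in S)$. Its derivatives up to order three are bounded uniformly in $S$, and

$$\nabla H(y)=\mathbb E[X;X+y\in S],\qquad\partial_2^2H(0)=\mathbb E[X_2^2-1;X\in S].$$

Let $\eta'$ be the part of $\eta$ orthogonal to $e$ and $w$. By Lemma 3,

$$\mathbb E[\eta;\chi\in S]=\mathbb E[\partial_1H(V)]\,e+\mathbb E[\partial_2H(V)]\,w+\mathbb E[\eta'H(V)].$$

Since $\mathbb EV=0$, we have $\mathbb E[\partial_jH(V)]=\partial_jH(0)+O(B^2)$. Since $\mathbb E[\eta'V_j]=d_j$ and $\mathbb E[\eta'\zeta^2]=k_3u$, Taylor's formula gives

$$\mathbb E[\eta'H(V)]=\sum_j\mathbb E[\partial_jH(V)]\,d_j+\tfrac12\partial_2^2H(0)\,b^2k_3u+o_*(B^2).$$

The terms with first derivatives add up to a vector of $\Pi$. Passing to $\mathbb E^\circ$ multiplies the result by $1-f$ and adds $O(m_0)=o_*(B^2)$. ∎

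For a sector $S$ with angles $(\sigma_1,\sigma_2)$, the vector $\mathbb E[X;X\in S]$ points along the bisector and has length $\phi_0\sin\frac{\sigma_2-\sigma_1}2$. Also

$$\mathbb E[X_2^2-1;X\in S]=-\frac{\sin2\sigma_2-\sin2\sigma_1}{4\pi}.\tag{16}$$

We now follow the first spikes. All angles are accurate to $o_*(1)$.

By (15), $M(1)$ and $M(2)$ point at $0^\circ$ and $90^\circ$. A typical row in $D_1$ satisfies $\langle\eta,M(1)\rangle\ge\hat\theta$, because $z\gg\delta+|\Delta|+1/\tau$. Among typical rows, $D_3$ is therefore a set of the form $\{\chi\in S\}$. Since $\hat\theta/\lambda_2\asymp z$, the set $S$ differs from the sector $(90^\circ,180^\circ)$ by Gaussian measure $o_*(1)$. For this sector (16) vanishes. Lemmas 4 and 8 give

$$M(3)=\pi_3+o_*(B^2),\tag{17}$$

where $\pi_3\in\Pi$ points at $135^\circ$ and $|\pi_3|\asymp1$.

Replacing $M(3)$ by $\pi_3$ changes $D_4$ by probability $o_*(B^2)$. The resulting planar set is close to the sector $(180^\circ,225^\circ)$, for which (16) equals $-1/(4\pi)$. Hence

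$$M(4)=\pi_4-Kb^2u+o_*(B^2),\qquad K=\frac{(1-f)k_3}{8\pi}>0,\tag{18}$$

where $\pi_4\in\Pi$ points at $202.5^\circ$ and $|\pi_4|\asymp1$.

Next, $D_5$ is close to the sector $(225^\circ,270^\circ)$. So $M(5)$ is within $o_*(1)$ of a vector of order one pointing at $247.5^\circ$. By Lemma 2, outside a vanishing fraction of neurons, the spikes at times $2,\dots,6$ fill the half-planes of $X$ centred at

$$0^\circ,\quad90^\circ,\quad135^\circ,\quad202.5^\circ,\quad247.5^\circ.\tag{19}$$

The first four of these cover the plane.

The few neurons left over decide the outcome. Let $n_1,n_3,n_4$ be the coordinates of $M(1),\pi_3,\pi_4$. A typical row in $R_5$ satisfies

$$n_1\cdot\chi<o_*(B^2),\qquad n_3\cdot\chi<o_*(B^2),\qquad n_4\cdot\chi<Kb^2\zeta+o_*(B^2).\tag{20}$$

Conversely, (20) with suitable negative error terms implies that a typical row lies in $R_5$. The condition from $M(2)$ is then automatic, because its direction lies between those of $n_1$ and $n_3$. The three normals in (20) positively span the plane, and $\chi$ has a bounded density.

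### Retrieval for $2/3<\kappa<\kappa_C$

Here $B=b$. For off-neurons $\zeta<0$, and the inequalities (20) are incompatible. For on-neurons they describe a triangle $\mathcal T$ of area $|\mathcal T|\asymp b^4$, up to area $o_*(b^4)$. *Thus every typical neuron that has not yet fired belongs to the target.*

We show that these neurons fire at time 6. The sets $D_1,\dots,D_5,R_5$ partition $\mathbb R^p$. We sum (8) over $t\le5$ and use $\mathbb E^\circ[\eta]=O(m_0)$, $\mathbb E^\circ[\eta;R_5]=\tilde O(b^4)$ and $M(2)=O(\sqrt\alpha)$. This gives

$$M(1)+M(3)+M(4)+M(5)=o_*(b^2).$$

Suppose that a typical row lies in $R_6$. Its products with these four vectors are all below $\hat\theta\ll b^2$, and their sum is $o_*(b^2)$. Each product is therefore $o_*(b^2)$. The first two force $\chi=o_*(b^2)$. By (18), the third is then $-Kb^2\zeta+o_*(b^2)$, a contradiction. Hence $D_6=R_5$ among typical rows.

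On the triangle, $X=\chi-V=\tilde O(b)$, so the Gaussian density is $(1+o_*(1))/(2\pi)$. Consequently

$$\mathbb E^\circ[\eta;D_6]=\frac{(1-f)|\mathcal T|}{2\pi}\big(\sqrt v\,u+o_*(1)\big).$$

The other terms in (8) are $O(\sqrt\alpha\,b^2+1/\tau)\ll b^4$. Thus $M(6)=\lambda_6(u+o_*(1))$ with $\lambda_6\asymp b^4$. This is much larger than the threshold and the self-coupling, so $s_i(7)=\xi_i$ for typical neurons.

The initial conditions of Lemma 5 now hold with $t_0=7$. By (19), the spikes of on-neurons at time 7 have ages $1,2,3,4,5$ on sectors of widths $180^\circ,45^\circ,67.5^\circ,45^\circ,22.5^\circ$. Hence $m_7=17/8$ and $|r_7|\le4f\phi_0<1.6f$. It follows that

$$Q_7\ge\min\Big\{\frac{0.51+2f}{1.6f},\ \frac{1.8-0.51}{0.16}\Big\}>4.$$

Lemma 7 gives (i).

### Silence for $\kappa>\kappa_C$

Here $b\ll B=\tau^{-1/4}$. All right sides in (20) are $o_*(B^2)$, so $\mathbb P(R_5)=o_*(1/\tau)$. Lemma 5 applies with $t_0=6$. The spikes (19) do not depend on $\xi$, so $m_t=0$ for all $t\ge6$. By Lemma 6(b), it remains to show that $t|r_t|\to0$.

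At time 6 the age is 4 on the sector $(292.5^\circ,337.5^\circ)$ and 1 on the rest of the active half-plane. Writing $n(\sigma)$ for the unit vector at angle $\sigma$, we have

$$r_6=\phi_0\{n(247.5^\circ)+3\sin(22.5^\circ)\,n(315^\circ)\}.$$

This vector is turned by $36.39^\circ$ from $n(247.5^\circ)$, and $\theta/|r_6|=0.715$ to three decimals.

At each of the next two steps, rotate the coordinates so that the active half-plane is $\{X_1\ge y\}$. The spikes of age greater than one then lie in a wedge

$$\mathcal K(y,y',\sigma)=\{X_1\ge y,\ \ X_1\cos\sigma-X_2\sin\sigma<y'\}.$$

The divergence theorem gives

$$\mathbb E[X;\mathcal K]=\phi(y)\,\Phi\Big(\frac{y'-y\cos\sigma}{\sin\sigma}\Big)(1,0)+\phi(y')\,\Phi\Big(\frac{y'\cos\sigma-y}{\sin\sigma}\Big)(-\cos\sigma,\sin\sigma).\tag{21}$$

Both coordinates of $X$ are positive on the two wedges used below.

At time 7 the wedge is $\mathcal K(0.715,0,36.39^\circ)$, and its ages are 4 or 5. To four decimals, (21) equals $(0.0146,0.0270)$, and $\phi(0.715)=0.3090$. Hence $r_7\in[0.352,0.369]\times[0.080,0.109]$. So $|r_7|<0.39$, and the direction turns by less than $18^\circ$.

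At time 8 the wedge is therefore contained in $\mathcal K(1.3,0.716,18^\circ)$, for which (21) has norm below $0.003$. The ages are at most 6, so

$$|r_8|\le\phi(1.3)+5\cdot0.003<0.19.$$

Afterwards the bound $|r_{t+1}|\le(t-1)\,\phi(\theta/|r_t|)$ suffices. It gives $|r_9|<0.08$, $|r_{10}|<10^{-7}$, and faster than exponential decay. This proves (ii) and completes the proof of Theorem 1. ∎

## 6 Fixed Synapses with Activity Control

We now set $x_j(t)\equiv1$ and keep the patterns and the cue (5). The threshold $\vartheta(t)$ is common to all neurons, and it may depend on the patterns and on the whole history. This includes the global inhibition of Matsumoto et al. and the control that holds the firing rate at $f$. Let $\bar s(t)=N^{-1}\sum_is_i(t)$.

**Theorem 2.** *Let $0<f\le0.1$, $\kappa>1/2$ and $0<\epsilon<1$, and put $\nu=\min(\kappa-1/2,\,1/16)$. There is $\beta_0=\beta_0(f)>0$ such that the following holds with high probability.*

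*(i) For any thresholds and any $t\le\alpha^{-\nu/2}$, if $\bar s(1),\dots,\bar s(t)\in[\alpha^{3/4},0.9]$, then $|m(t)|\le C\alpha^\nu$.*

*(ii) For any constant threshold $\vartheta\ge0$, the state $s(t)$ differs from $\xi$ in at least $\beta_0N$ places for $2\le t\le\alpha^{-\nu/2}$. If $|\vartheta^2/(\alpha fL)-1|\ge\epsilon$, this holds for all $t\ge2$.*

*Proof.* (i) Suppose that $M(t)=\lambda(e+d)$, with $d\perp e$, $|d|\ll1$ and $\lambda\ge\alpha^{3/4}/C$. This holds at $t=0$ with $|d|\le\alpha^\nu$. Put $z=\vartheta(t)/\lambda$ and $V=\langle\eta,d\rangle$. By (6), the set of neurons active at time $t+1$ lies between the half-spaces

$$\{G+V\ge z+C\alpha^{1/4}\}\quad\text{and}\quad D=\{G+V\ge z\}.$$

If $\bar s(t+1)\in[\alpha^{3/4},0.9]$, Lemma 2 gives $-2\le z\le C\sqrt L$ and $\alpha^{3/4}/2\le\mathbb P(D)\le C\phi(z)$. Taylor expansion, with $\phi(z-V)\le\phi(z)\exp|zV|$, gives

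$$\mathbb E[\eta;D]=\mathbb E[\phi(z-V)]\,e+\mathbb E[\eta'\Phi(V-z)]=\phi(z)\{e+d+\tilde O(|d|^2)\},$$

where $\eta'$ is the part of $\eta$ orthogonal to $e$. By Lemmas 1 and 2, the sampling error and the neurons between the two half-spaces contribute $\tilde O\big(\sqrt{\alpha\phi(z)}+\alpha^{1/4}\phi(z)+\alpha\big)$. Therefore

$$M(t+1)=\phi(z)\{e+d+\tilde O(|d|^2+\alpha^{1/8})\}.\tag{22}$$

While $|d|\le2\alpha^\nu$, one step changes $d$ by $\tilde O(\alpha^{2\nu})$. This bound on $d$ thus persists for $\alpha^{-\nu/2}$ steps. Since $m(t)=\lambda\langle d,u\rangle/\sqrt v$, part (i) follows.

(ii) First we note a condition for extinction. If $\vartheta\ge\sqrt\alpha$ and $\bar s(t)\ll\sqrt\alpha$, then Lemma 1 gives $|M(t)|\ll\vartheta$ and $\bar s(t+1)\le\alpha$. The firing rate then stays at most $\alpha$ forever.

If $\vartheta^2\ge(1+\epsilon)\alpha fL$, the first half-space has probability $o_*(\sqrt\alpha)$. By Lemma 2, extinction follows.

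If $\vartheta^2\le(1-\epsilon)\alpha fL$, the first half-space has probability $\gg\sqrt\alpha$. Equation (22) gives $|M(1)|\gg\vartheta$, and then $M(2),M(3)=\phi_0e+o_*(1)$. We use the Lyapunov function of synchronous dynamics (Goles-Chacc et al., 1985),

$$\mathcal E(t)=\frac1N\sum_is_i(t+1)h_i(t)-\vartheta\big(\bar s(t+1)+\bar s(t)\big).$$

By the symmetry of $\tilde J$,

$$\mathcal E(t+1)-\mathcal E(t)=\frac1N\sum_i\big(s_i(t+2)-s_i(t)\big)\big(h_i(t+1)-\vartheta\big)\ge0.$$

Hence $\mathcal E(t)\ge\mathcal E(2)=1/(2\pi)+o_*(1)$ for all $t\ge2$. If $s(t)$ were within $\beta_0N$ places of $\xi$, then (7) and Lemma 1 would give

$$\mathcal E(t)\le\frac1N\sum_ih_i(t)_+\le v+O\big(\sqrt\alpha+\psi(\beta_0)\big).$$

This is impossible for small $\beta_0$, because $v\le0.09<1/(2\pi)$.

In the remaining window $\vartheta\ge\sqrt\alpha$. While $|d|\ll1$, a nonnegative threshold keeps the firing rate below $0.9$. Up to time $\alpha^{-\nu/2}$, either (i) applies, or the rate falls below $\alpha^{3/4}$ and extinction follows. In both cases the state stays far from $\xi$. ∎

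For small $\epsilon$, the exceptional windows at loading rates $\alpha$ and $\alpha/2$ are disjoint. No single constant threshold $\vartheta\ge0$ therefore retrieves from such cues at both loading rates, however long one waits.

## 7 Discussion

We determined the critical exponent of the initial overlap for the depressing network of Matsumoto et al., for $f\le0.1$, random cues and two ranges of the recovery time. In this regime their hypothesis holds in a strong form. The steady states do not depend on $\tau$, yet for $3/4<a<1$ the critical overlap falls to $\alpha^{2/3}\tau^{-1/12}$, polynomially below the cross-talk noise. Their explanation by an effective threshold accounts for the branch $a<1/2$. By Theorem 2, activity control does not account for the eight-step retrieval on the other branch.

The exponent has a short interpretation. The fourth cumulant of the patterns moves the state by $c^3$, while sampling noise moves it by $\sqrt\alpha$. Depression extracts this movement and turns the signal into $b\asymp c^3/\sqrt\alpha$. The third cumulant then delays a fraction of order $b^4$ of the target neurons. Their first spikes prevail over the depressed background when $b^4\gg1/\tau$.

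Several ingredients have precedents. The sensitivity of depressing synapses to changes was emphasized by Abbott et al. (1997). The planar sweep resembles the rotation seen by Murata et al. (2014). Cumulant expansions of a nonlinear iteration are familiar from independent component analysis (Hyvärinen, 1999). The proof of Lemma 4 reveals rows only when they are needed, as in the analysis of bootstrap percolation (Janson et al., 2012).

The results are asymptotic. The required $\alpha$ may be very small, and we do not claim that the exponent is visible at the values $\tau\le2$ simulated by Matsumoto et al. We have not treated $\kappa=1/2$, $\kappa=2/3$, $\kappa=\kappa_C$ or $1/2\le a\le3/4$. In particular, we do not claim that the successful overlaps form an interval. Theorem 2(i) bounds only the time needed by activity control, which may still succeed slowly. Finally, the sweep uses synchronous, noiseless updates, and its robustness to noise is open.

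## References

Abbott, L., Varela, J., Sen, K., and Nelson, S. (1997). Synaptic depression and cortical gain control. *Science*, 275:220–224.

Bibitchkov, D., Herrmann, J., and Geisel, T. (2002). Pattern storage and processing in attractor networks with short-time synaptic dynamics. *Network: Computation in Neural Systems*, 13:115–129.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Del Gaudio, M., Ghimenti, F., and Ganguli, S. (2025). Short-term plasticity recalls forgotten memories through a trampoline mechanism. arXiv:2511.22848.

Goles-Chacc, E., Fogelman-Soulié, F., and Pellegrin, D. (1985). Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics*, 12:261–277.

Hara, Y. and Kabashima, Y. (2026). DMFT analysis of Hopfield network with plasticity. arXiv:2605.22254.

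Hyvärinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 10:626–634.

Janson, S., Łuczak, T., Turova, T., and Vallier, T. (2012). Bootstrap percolation on the random graph $G_{n,p}$. *Annals of Applied Probability*, 22:1989–2047.

Komlós, J. and Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks*, 1:239–250.

Matsumoto, N., Ide, D., Watanabe, M., and Okada, M. (2005). Short-term synaptic depression improves error-correcting ability in cortical circuits. arXiv:cond-mat/0505749.

McEliece, R., Posner, E., Rodemich, E., and Venkatesh, S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33:461–482.

Murata, S., Otsubo, Y., Nagata, K., and Okada, M. (2014). Oscillations in spurious states of the associative memory model with synaptic depression. arXiv:1405.2165.

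Okada, M. (1996). Notions of associative memory and sparse coding. *Neural Networks*, 9:1429–1458.

Tsodyks, M. and Markram, H. (1997). The neural code between neocortical pyramidal neurons depends on neurotransmitter release probability. *Proceedings of the National Academy of Sciences*, 94:719–723.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix. Proofs of the Mean-field Lemmas

**Proof of Lemma 1.** An $n\times p$ matrix with independent, centred, uniformly bounded entries has norm at most $C(\sqrt n+\sqrt p+y)$ with probability at least $1-2\exp(-y^2)$ (Vershynin, 2018, Theorem 4.4.5). Take $y^2=2n\log(3N/n)+p$. There are at most $(3N/n)^n$ sets of $n$ rows, so a union bound over all sets gives the first inequality. The second follows from the Cauchy–Schwarz inequality and $\beta\le\psi(\beta)$.

If a fraction $\beta$ of the neurons has $|\langle\eta_i,q\rangle|\ge h$, then $h^2\beta\le C\psi(\beta)$. Hence either $h^2\beta\le2C\alpha$ or $h^2\le2C\log(3/\beta)$. ∎

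**Proof of Lemma 2.** We use the relative deviation bound of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets cuts at most $\mathcal N$ subsets from any $2N$ points, and put $\Lambda=N^{-1}\log(4N\mathcal N)$. Then, with probability at least $1-2/N$, the true and empirical probabilities $P$ and $P_N$ of every member satisfy

$$P-P_N\le2\sqrt{P\Lambda},\qquad P_N-P\le2\sqrt{P_N\Lambda}.$$

For intersections of $j+1$ half-spaces, Sauer's lemma gives $\Lambda=O(\alpha L)$. This proves the claim for $1_D$.

For a unit vector $q$, write

$$\langle\eta,q\rangle=\int_0^\infty\big(1\{\langle\eta,q\rangle>h\}-1\{\langle\eta,q\rangle<-h\}\big)\,dh.$$

For $h\le L$, apply the bound just proved to $D\cap\{\pm\langle\eta,q\rangle>h\}$. The range $h>L$ contributes $O(\alpha)$, by Lemma 1 for the sample and by Hoeffding's inequality for the expectation. ∎

**Proof of Lemma 3.** Let $g$ be a bounded linear combination of the spread vectors, and let $q$ be a bounded vector orthogonal to them. Fix $\epsilon>0$ and put $I=\{\mu:|q_\mu|>\epsilon\}$. The size of $I$ is bounded, so $|g_I|=o_N(1)$. Orthogonality then gives

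$$|(g+q)_{I^c}|^2=|g|^2+|q_{I^c}|^2+o_N(1).$$

Outside $I$, all coordinates of $q$ and $g+q$ are at most $2\epsilon$ in absolute value. Expanding the characteristic functions of these coordinates to second order, we get

$$\mathbb E\exp(\mathrm i\langle\eta,g+q\rangle)=\exp(-|g|^2/2)\,\mathbb E\exp(\mathrm i\langle\eta,q\rangle)+O(\epsilon)+o_N(1),$$

uniformly in $q$. Now let $\epsilon\to0$.

All projections are uniformly sub-Gaussian, so their moments are uniformly integrable. The half-spaces to which we apply the lemma either specify the class of a neuron or have a nonvanishing Gaussian component. Their boundaries therefore carry no limiting mass. ∎

**Proof of Lemma 4.** Condition on the cue, on all spikes up to time $t-1$, and on the rows of the neurons that have fired by then. These data determine $M(0),\dots,M(t-1)$. They constrain each of the $n$ remaining rows only to be outside the cue and to lie in $R_{t-1}$. The remaining rows are therefore independent, with law $\mathbb P^\circ(\,\cdot\mid R_{t-1})$. The number of them in $R_t$ is binomial, and the first claim follows by induction.

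By (4) and Lemma 1, repeated spikes contribute $O(1/\tau)$ to $M(t)$. First spikes contribute $N^{-1}\sum_i\eta_i1_{D_t}(\eta_i)$, summed over the remaining rows. If $\mathbb P^\circ(R_{t-1})\ge\alpha$, the conditional mean of this sum is $\mathbb E^\circ[\eta;D_t]+o_N(1)$. Let $Z_t$ be its deviation from this mean.

The summands have bounded coordinates, and their covariance $\Sigma$ has operator norm at most $1/\alpha$. Hoeffding's inequality bounds all coordinates of $Z_t$ by $O(\sqrt{\log N/N})$. A projection determined by the conditioning has variance $O(1/N)$ at fixed $\alpha$.

Since $|\eta|^2/p\to1$ in mean, the conditional mean of $|Z_t|^2$ is $\alpha\mathbb P^\circ(D_t)+o_N(1)$. Its conditional variance is $O\big(N^{-4}(np^2+n^2\operatorname{tr}\Sigma^2)\big)=o_N(1)$. ∎

**Proof of Lemma 5.** Suppose that the agreement holds up to a fixed time $t\ge t_0$. By Lemma 1, first spikes contribute at most $C\tau\psi(o_*(1/\tau))=o_*(1)$ to $\tau M(t)$. All other spikes have rescaled weight at most $t$. So the neurons whose histories disagree with the reduced ones make a vanishing contribution, again by Lemma 1.

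For the remaining neurons the rescaled output is $Y(t)+O(1/\tau)$, by (4). The function $Y(t)$ is bounded and is constant on each of boundedly many polyhedra. Lemmas 2 and 3 show that $\tau M(t)$ approaches

$$\mathbb E[\eta Y(t)]=\sqrt v\,m_tu+r_t.$$

By (6), Lemma 1 and $\tau\alpha\ll1$, the difference between $\tau h_i(t)$ and the reduced potential tends to zero in mean square over the neurons. Ties have probability zero, so by Lemma 2 few neurons have a reduced potential near $\theta$. The agreement therefore holds at time $t+1$. ∎
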